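# Conservative Extensions in Uniform Guarded Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that deciding deductive conservative extensions is coN2ExpTime-complete for the uniform guarded fragment and 2ExpTime-complete for its one-dimensional part. In both results vocabularies are relational, arities are unbounded, equality is allowed, and consequences range over the sentences of the fragment in question. For the full guarded fragment the problem is known to be undecidable already with three variables.

## 1 Introduction

A sentence $\varphi\wedge\psi$ is a *conservative extension* of $\varphi$ in a logic $\mathcal L$ if adding $\psi$ yields no new $\mathcal L$-consequences in the vocabulary of $\varphi$. This is the usual way of saying that a specification or an ontology has been extended without harm. The property is decidable in basic modal logic [5] and in the description logics $\mathcal{ALC}$ and $\mathcal{ALCQI}$ [4, 13].

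The guarded fragment $\mathcal{GF}$ [1] inherits many good properties from modal logic, but not this one. Jung, Lutz, Martel, Schneider and Wolter [10] showed that conservativity is undecidable in every first-order fragment containing three-variable $\mathcal{GF}$. They also showed that it is 2ExpTime-complete in the two-variable fragment $\mathcal{GF}^2$ over unary and binary symbols. Their paper is the closest predecessor of ours. For a different, query-based notion of conservativity, decidability is known for frontier-one existential rules [9].

Building on the uniformity condition of Hella and Kuusisto [7], Jaakkola [8] studied two polyadic generalisations of $\mathcal{GF}^2$: the uniform guarded fragment $\mathcal{UGF}$ and its one-dimensional part $\mathcal{UGF}_1$. Satisfiability is NExpTime-complete for both [8, 11]. We ask whether uniformity is also enough to make conservativity decidable. Our main result is that it is, with no bound on arities or on the number of variables, and that the problem is coN2ExpTime-complete for $\mathcal{UGF}$. Our second result is that it is 2ExpTime-complete for $\mathcal{UGF}_1$.

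The logic $\mathcal{UGF}$ presents a difficulty that $\mathcal{GF}^2$ does not. Using a new guard, $\psi$ can require two old tuples to share a pair of elements. A sentence in the old vocabulary may be able to prevent this only by making nearby elements distinguishable, and whether it can do so depends on $\varphi$. Even an unused unary symbol can change the answer (Example 4). We resolve this by a dichotomy. Each connected component of a counterexample either has at most doubly exponentially many bisimulation types, or can be rebuilt in two distinguishable ways. In the second case we use the two ways as a binary alphabet and write markers into a tree model, so that all nearby elements become distinguishable.

Sections 2 and 3 fix the definitions and a notion of bisimulation. Section 4 characterises non-conservativity, and Section 5 constructs the markers. The two complexity results are proved in Sections 6 and 7. We end with two open problems.

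## 2 Preliminaries

### 2.1 Tables and cells

Vocabularies are finite and consist of relation symbols of positive arity. The *1-type* of an element $a$ records which facts $R(a,\dots,a)$ hold. The *table* of a tuple $\bar a$ of distinct elements records the 1-types of its entries and the facts whose set of arguments is exactly $\bar a$.

A set is *live* if it is a singleton or is exactly the set of arguments of some fact. A *cell* is an enumeration of a live set without repetitions. Live sets and cells are *proper* if they have at least two elements. An *extension* of a cell $\bar a$ is a cell $\bar a\bar b$ with $\bar b$ non-empty. Distinct elements of a live set are *adjacent*. Distance and connectedness in a structure refer to adjacency.

For a family $F$ of live sets of $\mathfrak A$, the structure $\mathfrak A[F]$ has domain $\bigcup F$. It keeps the 1-types and those facts whose set of arguments belongs to $F$. The *star* $\mathfrak A_a$, with *centre* $a$, is $\mathfrak A[F]$ for the family of all live sets containing $a$. A proper cell of $\mathfrak A_a$ has the same extensions there as in $\mathfrak A$.

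### 2.2 Syntax of the uniform fragments

For a finite set $X$ of variables, the *$X$-formulas* are the Boolean combinations of

- atoms whose set of variables is exactly $X$, and equalities between variables of $X$;
- $\{x\}$-formulas with $x\in X$, and $\emptyset$-formulas;
- formulas $\exists\bar y(\alpha\wedge\eta)$, where $\bar y$ is disjoint from $X$, $\alpha$ is an atom (possibly an equality) whose variables are exactly $X\cup\bar y$, and $\eta$ is an $(X\cup\bar y)$-formula.

These are the formulas of $\mathcal{UGF}$. In $\mathcal{UGF}_1$ the last clause is allowed only for $|X|\le1$.

### 2.3 Conservative extensions

**Definition 1.** Let $\mathcal L$ be $\mathcal{UGF}$ or $\mathcal{UGF}_1$, and let $\varphi,\psi$ be sentences of $\mathcal L$. A *separator* for $(\varphi,\psi)$ is an $\mathcal L$-sentence $\theta$ in the vocabulary of $\varphi$ such that $\varphi\wedge\theta$ is satisfiable and $\varphi\wedge\psi\wedge\theta$ is not. If there is no separator, then $\varphi\wedge\psi$ is a *conservative extension* of $\varphi$ in $\mathcal L$.

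Until Section 7 we take $\mathcal L=\mathcal{UGF}$.

### 2.4 Scott normal form

Following [8], a uniform sentence is in *normal form* if it is a conjunction of sentences $\exists z\,U(z)$, of *existential requirements*
$$\forall\bar x(\alpha(\bar x)\to\exists\bar y(\beta(\bar x,\bar y)\wedge\eta(\bar x,\bar y))),$$
and of *universal requirements*
$$\forall\bar x(\alpha(\bar x)\to(\zeta(\bar x)\to\forall\bar y(\beta(\bar x,\bar y)\to\eta(\bar x,\bar y)))).$$
Here $\alpha,\beta$ are guards, $\zeta,\eta$ are quantifier-free, $\bar x$ is non-empty and $\bar y$ may be empty.

A *demand* of a live set $X$ is an existential requirement together with an assignment of $\bar x$ onto $X$ that satisfies $\alpha$. A live set $Y\supseteq X$ *meets* it if the assignment extends to one of $\bar x\bar y$ onto $Y$ that satisfies $\beta\wedge\eta$. By uniformity this depends only on the tables of $X$ and $Y$. Each instance of a universal requirement is likewise a condition on the tables of two live sets $X\subseteq Y$. Hence universal requirements pass from $\mathfrak A$ to $\mathfrak A[F]$.

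**Lemma 2.** *From a sentence $\varphi\in\mathcal{UGF}$ one can compute in exponential time a set $\mathrm{NF}(\varphi)$ of normal form sentences of polynomial size, over a common vocabulary of polynomial size, with the following properties.*

1. *The models of $\varphi$ are the reducts of the models of members of $\mathrm{NF}(\varphi)$.*
2. *If $\psi$ contains none of the new symbols, then $(\varphi,\psi)$ has a separator iff $(\varphi',\psi)$ has one for some $\varphi'\in\mathrm{NF}(\varphi)$.*

*Proof.* For each choice of truth values for the quantified subsentences that makes $\varphi$ true, substitute these values and assert each subsentence or its negation accordingly. Write the asserted sentences as $\exists x\,\xi(x)$ or $\neg\exists x\,\xi(x)$, where $\xi$ is a guarded block with a possibly empty quantifier.

Now take an innermost block $\xi(\bar x)=\exists\bar y(\beta\wedge\eta)$. Let $\alpha$ be $x=x$ if $\bar x$ is a single variable $x$, and otherwise the guard of the closest enclosing block. By uniformity its variables are exactly $\bar x$. Replace $\xi$ by a fresh atom $R(\bar x)$ and add requirements expressing $R\to\alpha$, $R\to\xi$ and $\alpha\wedge\neg R\to\neg\xi$. Repeating this gives a normal form $\varphi'$, and item 1 follows.

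A separator for $(\varphi,\psi)$ is consistent with some $\varphi'$, and so is a separator for $(\varphi',\psi)$. Conversely, $\varphi'$ entails all the definitions $R\leftrightarrow\alpha\wedge\xi$. Unfolding them preserves membership in $\mathcal{UGF}$, since $\alpha$ can replace $R$ as a guard. If $\theta'$ is a separator for $(\varphi',\psi)$, then unfolding them in $\varphi'\wedge\theta'$ gives a separator for $(\varphi,\psi)$. ∎

For the upper bound we may therefore fix $\varphi$ in normal form over a vocabulary $\sigma$. Put $\Psi=\mathrm{NF}(\varphi\wedge\psi)$, let $\tau\supseteq\sigma$ be its vocabulary, and let $m\ge2$ bound the arities. A separator is then a $\sigma$-sentence consistent with $\varphi$ and with no member of $\Psi$. Tables, cells and adjacency refer to $\sigma$ unless $\tau$ is mentioned. We call a quantity *small* if it is at most $2^{2^{p(|\varphi|+|\psi|)}}$ for a polynomial $p$ independent of the input. In particular, the number of tables of cells is small.

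## 3 Bisimulation for $\mathcal{UGF}$

The *cell graph* of a structure has the cells as nodes, each marked with its table. There is an *up-edge* from each cell to each of its extensions, and an *$i$-edge* from each proper cell to its $i$-th entry. Bisimilarity and $n$-bisimilarity are the usual modal notions for this graph.

**Lemma 3.**

1. *If every element of $\mathfrak A$ is bisimilar to an element of $\mathfrak B$ and conversely, then $\mathfrak A$ and $\mathfrak B$ satisfy the same sentences of $\mathcal{UGF}$.*
2. *There are finitely many $n$-bisimilarity classes of elements, and each is defined by a formula of $\mathcal{UGF}$.*

*Proof.* For item 1, take bisimilar cells $\bar a,\bar b$ and a surjection $\mu$ from $X$ onto their positions. By induction, each $X$-formula has the same value under $x\mapsto a_{\mu(x)}$ and $x\mapsto b_{\mu(x)}$. Indeed, a witness for a guarded quantifier either stays inside the cell or determines an extension of it. Sentences are handled in the same induction by starting from one element of the witness.

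For item 2 it suffices to translate modal formulas. Tables are described without quantifiers, and an $i$-edge leads to an $\{x_i\}$-formula. An up-edge is expressed by a disjunction, over all possible guards, of guarded quantifications over new and distinct elements. ∎

**Example 4.** Let $G,H$ be ternary. Let $\varphi$ say that each fact has three distinct arguments, that no other fact has the same set of arguments, and that every element occurs in every position of $G$ and of $H$. All elements of all models of $\varphi$ are bisimilar, so every consistent extension of $\varphi$ is conservative. One such extension is given by
$$\psi=\exists x\exists y(W(x,y)\wedge\exists z\,G(x,y,z)\wedge\exists z\,H(x,y,z)).$$
For a model take $\mathbb Z$ with $G=\{(i,i+1,i+2)\}$, $H=\{(i,i+1,i+3)\}$ and $W=\{(0,1)\}$.

Now add to $\varphi$ a tautology mentioning a unary symbol $U$. Then
$$\theta=\forall xyz(G(x,y,z)\to(U(x)\leftrightarrow U(y)))\wedge\forall xyz(H(x,y,z)\to(U(x)\leftrightarrow\neg U(y)))$$
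is a separator. It contradicts $\psi$, and it holds together with $\varphi$ if we change $G$ to $\{(i,i+2,i+4)\}$ and let $U$ be the even numbers. Incidentally, $\psi\models\neg\theta$ has no interpolant in $\mathcal{UGF}$, contrary to a conjecture in [8].

A *labelling* of a structure $\mathfrak M$ is a map $\lambda$ from $M$ onto a set of labels such that equally labelled elements have the same 1-type. The *upward type* of a cell consists of its table, the labels of its entries, and the set of upward types of its extensions. The recursion ends because cells have length at most $m$. Equality of upward types is preserved when both cells are permuted in the same way.

A labelling is *admissible* if equally labelled elements have the same upward type and, for some $N$, any two $N$-bisimilar elements at distance at most 2 have the same label.

## 4 Separators and rankings

This section characterises separators by a form of type elimination, in the tradition of [4, 13].

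### 4.1 Petals and rankings

For $\chi\in\Psi$, let $P_\chi$ be the set of 1-types over $\tau$ whose one-element structure satisfies the universal requirements of $\chi$. A *context* is a pair $(\chi,P)$ with $P\subseteq P_\chi$. Its *states* are of two kinds:

- *type states* $(\chi,P,\pi)$, where $\pi\in P$;
- *demand states* $(\chi,P,\pi,d)$, where $d$ is a $\chi$-demand of an element of type $\pi\in P$ that the element does not meet by itself.

A petal is a piece of a model of $\chi$ that can be attached to a single element.

**Definition 5.** A *petal* for $(\chi,P)$ over a labelled $\sigma$-structure $\mathfrak M$ consists of a $\tau$-structure $\mathfrak R$, a proper $\tau$-cell $\bar b$ called its *base*, and an assignment of labels of $\mathfrak M$ to the elements lying in proper $\sigma$-cells. We require the following.

1. Every proper $\tau$-live set contains $\bar b$, and its $\chi$-demands are met.
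2. $\mathfrak R$ satisfies the universal requirements of $\chi$ and realises only 1-types from $P$.
3. Every proper $\sigma$-cell of $\mathfrak R$ has the upward type of some cell of $\mathfrak M$.

The petal *starts at* $(\pi,v)$ if $b_1$ has 1-type $\pi$ and has label $v$ or no label. It *avoids* a set $Z$ of state–label pairs if it has no element of 1-type $\pi'$ and label $v'$ with $((\chi,P,\pi'),v')\in Z$.

**Definition 6.** A set $Z$ *justifies* a pair $(q,v)$ in the following cases, where petals are for the context of $q$.

- **(J1)** $q=(\chi,P,\pi,d)$, and no petal avoiding $Z$ starts at $(\pi,v)$ and has a base that meets the demand $d$ of $b_1$.
- **(J2)** $q=(\chi,P,\pi)$, and the restriction of $\pi$ to $\sigma$ is not the 1-type of the elements labelled $v$.
- **(J3)** $q=(\chi,P,\pi)$, and $((\chi,P,\pi,d),v)\in Z$ for some $d$.
- **(J4)** $q=(\chi,P,\pi)$, and $\mathfrak M$ has a proper cell $\bar a$ with $\lambda(a_1)=v$ such that no petal avoiding $Z$ starts at $(\pi,v)$ and has as its base a $\sigma$-cell with the upward type of $\bar a$. We call $\bar a$ an *obstacle*.

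A *ranking* is a bounded partial function $\rho$ from state–label pairs to $\mathbb N$ such that each pair in its domain is justified by the set of pairs of lower rank. The pairs in its domain are *dead*.

Justification is monotone in $Z$. The *colour* of a label consists of its 1-type, its set of dead states, and the total preorder that the ranks induce on this set.

A non-empty set $C$ of colours is *conclusive* if each conjunct $\exists z\,U(z)$ of $\varphi$ is witnessed by the 1-type of some colour, and for each $\chi\in\Psi$ there is a chain $P_\chi=P_0\supsetneq\dots\supsetneq P_r$ satisfying two conditions.

- **(C1)** For $i<r$ and $\pi\in P_i\setminus P_{i+1}$, the state $(\chi,P_i,\pi)$ is dead in every colour of $C$.
- **(C2)** Either all type states of $(\chi,P_r)$ are dead in one colour of $C$, or some conjunct $\exists z\,U(z)$ of $\chi$ is witnessed by no type in $P_r$.

### 4.2 The characterisation

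**Lemma 7.** *If a separator exists, then some finite model of $\varphi$, labelled by bisimilarity classes, has a ranking that uses at most exponentially many states and whose set of colours is conclusive.*

*Proof.* Let $\theta$ be a separator. Every satisfiable guarded sentence has a finite model [6], so there is a finite $\mathfrak A\models\varphi\wedge\theta$. In each context, start with $Z=\emptyset$ and repeatedly add all pairs justified by $Z$. The rank of a pair is the round in which it is added. For $\chi\in\Psi$ let $P_0=P_\chi$, and let $P_{i+1}$ consist of those $\pi\in P_i$ for which $(\chi,P_i,\pi)$ is not dead at every label. Stop at the first $r$ with $P_{r+1}=P_r$, and keep only the states of these exponentially many contexts. Then (C1) holds.

Suppose that (C2) fails for $\chi$, and write $P=P_r$. Call $(\pi,v)$ *surviving* if $\pi\in P$ and $(\chi,P,\pi)$ is not dead at $v$. Every label and every type in $P$ occurs in a surviving pair.

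We build a $\tau$-structure $\mathfrak B$ whose elements carry surviving pairs, beginning with one element for each such pair. If $b$ carries $(\pi,v)$, then the set of all dead pairs justifies neither the type state nor any demand state of $\pi$ at $v$. So there are petals that start at $(\pi,v)$ and avoid all dead pairs: one for each demand as in (J1), and one for each proper cell as in (J4). Attach fresh copies of them, identifying the first entry of each base with $b$. Give each new unlabelled element a label with which its type survives, and repeat for all new elements.

In the limit, each proper $\tau$-live set lies in one petal, and two petals share at most one element. Hence $\mathfrak B\models\chi$. Relate elements of $\mathfrak B$ and $\mathfrak A$ with the same label, and proper cells with the same upward type. This is a bisimulation, because bisimilar elements of $\mathfrak A$ have the same upward type. Lemma 3 gives $\mathfrak B\models\theta$, a contradiction. ∎

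**Lemma 8.** *If a model $\mathfrak M$ of $\varphi$ has an admissible labelling and a ranking whose set of colours is conclusive, then a separator exists.*

*Proof.* Let $N$ witness admissibility and put $n_j=N+m(j+1)$. We prove the following by induction on $j$.

> Let $(q,\lambda(u))$ have rank $j$, where $q$ has context $(\chi,P)$ and type $\pi$. If $\mathfrak B\models\chi$ realises only types from $P$, then no $b\in B$ of type $\pi$ is $n_j$-bisimilar to $u$.

Suppose that $b$ is, and let $n'=n_j-m$. An upward type is explored by at most $m-1$ up-edges and one further edge. So $b$ and $u$ have the same upward type when elements are labelled by their $n'$-bisimilarity classes. In particular, each $y$ equal or adjacent to $b$ is $n'$-bisimilar to some $y^*$ equal or adjacent to $u$. Give $y$ the label $\lambda(y^*)$. By admissibility this does not depend on the choice of $y^*$, and with these labels $b$ and $u$ again have the same upward type.

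Let $\bar b$ be a proper $\tau$-cell with $b_1=b$, and let $F$ be the family of $\tau$-live sets containing it. Then $\mathfrak B[F]$ is a petal starting at $(\pi,\lambda(u))$. By the induction hypothesis it avoids all pairs of rank below $j$. The bases of these petals meet every demand that $b$ does not meet by itself, which rules out (J1). They also realise the upward type of every proper cell whose first label is $\lambda(u)$, which rules out (J4). Case (J2) is clearly impossible, and (J3) contradicts the induction hypothesis. This proves the claim.

Choose $n\ge n_j$ for all ranks $j$. Let $\theta$ say that the $n$-bisimilarity classes realised by elements are exactly those realised in $\mathfrak M$. Then $\mathfrak M\models\varphi\wedge\theta$. If $\mathfrak B\models\chi\wedge\theta$, the claim and (C1) show successively that all types of $\mathfrak B$ lie in $P_0,P_1,\dots,P_r$. Both alternatives of (C2) then give a contradiction. ∎

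### 4.3 Finding petals

Fix a finite labelled structure $\mathfrak M$, a context $(\chi,P)$ and a set $Z$. A *configuration* describes one chain of live sets in a petal. It consists of

- a $\tau$-structure enumerated by a proper $\tau$-cell $\bar c$, called its *top*, in which every proper $\tau$-live set is a prefix of $\bar c$;
- labels from $\mathfrak M$ on some of its elements;
- if some prefix is a proper $\sigma$-cell, an *anchor*: a cell of $\mathfrak M$ with the same table and labels as the longest such prefix.

It is *initial* if the top is its only proper $\tau$-live set. A *successor* appends new elements and adds exactly one proper $\tau$-live set, the new top, leaving the old part unchanged. If the new top is $\sigma$-live, its anchor must extend the old anchor, when there is one. Otherwise the anchor is unchanged.

By downward induction on length, we call a configuration *good* if the following hold.

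- **(G1)** It satisfies the universal requirements of $\chi$, realises only types from $P$, and avoids $Z$.
- **(G2)** Each demand of the top is met by the top itself or by the top of a good successor.
- **(G3)** If the top is $\sigma$-live, then every extension of the anchor is the anchor of a good successor.

**Lemma 9.** *The base of a petal avoiding $Z$ is a good initial configuration, where for a $\sigma$-live base any cell with the same upward type can serve as anchor. Conversely, every good initial configuration is, after erasing superfluous labels, the base of a petal avoiding $Z$, and a $\sigma$-live base then has the upward type of its anchor. Consequently, justification over a small structure can be checked in doubly exponential time.*

*Proof.* In a petal, consider chains of $\tau$-cells that start at the base and in which each cell extends the previous one. If the chain contains a $\sigma$-cell, anchor the last one at any cell of $\mathfrak M$ with the same upward type. All these configurations are good, by downward induction. Condition (G2) holds because demands are met in the petal, and equality of upward types supplies the new anchor. If there was no anchor, item 3 of Definition 5 supplies it. Equality of upward types also gives (G3).

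Conversely, start with a good initial configuration and recursively add the successors provided by (G2) and (G3), using fresh elements each time. Erase the labels of elements outside proper $\sigma$-cells. The proper $\tau$-live sets of the result are the tops, and one contains another only if it descends from it. By downward induction each $\sigma$-live top has the upward type of its anchor: its $\sigma$-live descendants are anchored at extensions of that anchor, and by (G3) all extensions occur. So the result is a petal.

Over a small structure the number of configurations, up to isomorphism, is small. Hence the good ones can be computed. ∎

## 5 Markers in trees

In this section we show that one bit per node suffices to tell nearby nodes of a tree apart, even if the bit can be read only where it is locally constant. The idea of sparse recognisable markers is borrowed from symbolic dynamics [12].

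Let $\Omega=\{0,\dots,\Delta-1\}^*$ with $\Delta\ge2$, and let $\delta$ be the tree distance on $\Omega$. A *branching graph* is a non-empty set $T\subseteq\Omega$, closed under prefixes and under appending $0$ and $1$, whose undirected edges are all its parent–child pairs and some pairs of siblings. Its graph distance $d$ satisfies $\delta-1\le d\le\delta$. Every path from outside the subtree of $x$ into that subtree passes through $x$.

Given $f:\Omega\to\{0,1\}$, a set $E\subseteq T$ is an *$r$-reading* of $f$ if $x\in E\Leftrightarrow f(x)=1$ holds for each $x\in T$ such that $f$ is constant on the $\delta$-ball of radius $r$ around $x$.

**Lemma 10.** *For all $\Delta,r,g$ there are $f:\Omega\to\{0,1\}$ and $n$ with the following properties.*

1. *$f^{-1}(1)$ is a union of balls of bounded radius whose pairwise distances exceed $g$.*
2. *For every branching graph $T$ and every $r$-reading $E$ of $f$, any two distinct nodes with $d\le2$ are distinguished in $(T,E)$ by a modal formula of depth at most $n$.*

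*Proof.* Put $\nu=r+1$, $p=2\nu+3$ and $t_k=3\nu k$. For a number $D$ let $L=(\Delta+1)^{p+1}+\lceil\log_2D\rceil+3$. As $L$ grows only logarithmically with $D$, we can fix $D>4(t_L+\nu+1)+g$.

*Placing the markers.* Let $b(x)=x10^{D-1}$. If $y\neq x$ and $|y|\ge|x|$, then $y1$ is not a prefix of $b(x)$. Hence $\delta(b(x),b(y))\ge D$.

Call $y\ne x$ a *rival* of $x$ if $\delta(x,b(y))\le D+p$. If $y1$ is not a prefix of $x$, then $\delta(x,b(y))=\delta(x,y)+D$. So for a rival with $h=\delta(x,y)>p$, the word $y1$ is a prefix of $x$. Let the longest common prefix of $x$ and $b(y)$ have length $|y|+s$. Then $(h-s)+(D-s)\le D+p$, that is, $h-p\le2s\le2D$. Any longer rival $y'$ of this kind is also followed by $1$ in $x$, so $|y'|\ge|y|+s$. Its distance $h'$ from $x$ thus satisfies $h'-p\le(h-p)/2$.

Therefore $x$ has at most $\log_2D+2$ rivals at distance greater than $p$, and they are all ancestors of $x$. Choose $\ell(x)\in\{1,\dots,L\}$ greedily in order of length, avoiding the values of these ancestors and of the earlier nodes within distance $p$. Then $\ell(x)\ne\ell(y)$ for every rival $y$ of $x$.

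Let $f$ be $1$ exactly on the balls of radius $t_{\ell(x)}$ around the nodes $b(x)$. Item 1 follows.

*Recognising the markers.* Let $e(z)=d(z,T\setminus E)$. Suppose that $z\in T$ and $s=\delta(z,b(x))\le D/4$, and write $t=t_{\ell(x)}$. Then $x$ is an ancestor of $z$, so $b(x)\in T$, and
$$|e(z)-\max(0,t-s)|\le\nu.\tag{1}$$
For the lower bound, all nodes of $T$ within $\delta$-distance $t-r$ of $b(x)$ lie in $E$. For the upper bound, walk down from $z$ for $\max(0,t+r+1-s)$ steps, always away from $b(x)$. Then $f$ vanishes on the $r$-ball around the endpoint.

For $1\le k\le L$, let $Z_k$ consist of the nodes $z\in T$ such that $e(z)\ge t_k-\nu$, and $e(z')\le t_k+\nu$ whenever $d(z,z')\le t_L+\nu$. This set is defined by a modal formula of depth at most $D$. By (1) it contains $b(x)$ for every $x\in T$ with $\ell(x)=k$.

Conversely, let $z\in Z_k$. Then $z\in E$, so $s=\delta(z,b(y))\le t_{\ell(y)}+r$ for some $y$. Taking $z'=b(y)$ gives $t_{\ell(y)}\le t_k+2\nu$, while (1) at $z$ gives $t_{\ell(y)}-s\ge t_k-2\nu$. Hence $\ell(y)=k$ and $s\le2\nu$.

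*Distinguishing nodes.* Let $x\ne x'$ and $d(x,x')\le2$. We may assume that $x'$ is not a descendant of $x$. Put $k=\ell(x)$ and $j=d(x,Z_k)$, so that $j\le D$. Take any $z\in Z_k$, with $y$ as above. If $y=x$, then $z$ is a descendant of $x$, and $d(x',z)>d(x,z)\ge j$. If $y\ne x$, then $y$ is not a rival of $x$, and
$$d(x',z)>D+p-2\nu-3=D\ge j.$$
Thus the property of being within distance $j$ of $Z_k$ separates $x$ from $x'$, and $n=2D$ suffices. ∎

## 6 Complexity of conservative extensions in $\mathcal{UGF}$

The model given by Lemma 7 may be very large. We replace it by a small certificate from which a model as in Lemma 8 can be rebuilt.

### 6.1 Frames and trees

**Definition 11.** A *frame* is a finite labelled $\sigma$-structure $\mathfrak K$ such that the universal requirements of $\varphi$ hold, the $\varphi$-demands of proper live sets are met, and every label is carried by an element whose $\varphi$-demands are met. The graph $G(\mathfrak K)$ is its cell graph with equally labelled elements identified. The frame is *connected* if $G(\mathfrak K)$ is strongly connected.

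An *ordered frame* also has a partial function $\rho$ from state–element pairs to $\mathbb N$, under which equally labelled elements have the same colour. With justification understood for the *identity* labelling, we require two things.

- **(O1)** Every dead pair with a demand state is justified by the pairs of lower rank.
- **(O2)** Every label is carried by a *full* element, that is, one whose $\varphi$-demands are met and all of whose dead pairs are justified by the pairs of lower rank.

An ordered frame is *well-founded* if for each $\lhd\in\{<,>\}$ one can assign natural numbers $w(c,q)$ to its colours $c$ and their dead states $q$ as follows. For each $(c,q)$ there is a full element $u$ of colour $c$ such that $w(c',q')<w(c,q)$ whenever $u'$ is adjacent to $u$, has colour $c'$, and satisfies $\rho(q',u')\lhd\rho(q,u)$.

Every petal over a star $\mathfrak K_u$ is a petal over $\mathfrak K$. So (O1) and the fullness of $u$ pass to the star.

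A *tree* is built from a root downwards. At each node $x$ we attach a bounded number of fresh copies of stars, taken from finitely many frames, and identify their centres with $x$. The other elements of these copies are the children of $x$. The centres must have the 1-type of $x$, and at least one must have all its demands met. For ordered frames, the centres must have the colour that $x$ was created with, and at least one must be full. Two copies share at most one node, so a tree satisfies all existential and universal requirements of $\varphi$.

To *expand $x$ by $(\mathfrak K,v)$* is to attach two copies of $\mathfrak K_u$ for every $u$ labelled $v$. Such a node is *$\mathfrak K$-regular* if it is the root or was created with label $v$ in a star of $\mathfrak K$. The proper cells starting at a $\mathfrak K$-regular node are copies of the proper cells of $\mathfrak K$ with first label $v$. All of these occur, with all their extensions. Induction on $n$ therefore gives:

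**(R)** If all nodes within distance $n$ of $x$ are $\mathfrak K$-regular, then $x$ is $n$-bisimilar to its label in $G(\mathfrak K)$.

A tree whose nodes are all $\mathfrak K$-regular is an *unravelling* of $\mathfrak K$.

In a tree over ordered frames, a *step* leads from a dead pair $(q,x)$ to a dead pair $(q',y)$ if some copy contains $x$ and $y$ and gives $(q',y)$ the lower rank. A *descent* is a sequence of consecutive steps.

**Lemma 12.** *Let $\mathfrak T$ be a tree over ordered frames.*

1. *If a non-empty descent begins and ends in the same copy, then its end has lower rank in that copy than its beginning. In particular, no descent repeats a pair.*
2. *Suppose that descents have bounded length. Let the height of a dead pair be the greatest length of a descent from it. Then height is a ranking of $\mathfrak T$ for the identity labelling.*

*Proof.* For item 1 use induction on length. A single step is covered by the fact that a node has the same colour in all copies. If an inner point of the descent lies in the copy, split the descent there. Otherwise it leaves and re-enters the copy at the same node $x$, and its first inner point lies in another copy containing $x$. Split it at that point, apply the induction hypothesis in the other copy, and use the colour of $x$.

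For item 2, take a petal starting at a node $x$. If it has a proper $\sigma$-cell, then its base is labelled by at least two distinct nodes, and all its proper $\sigma$-cells contain the base. The matching cells of $\mathfrak T$ therefore lie in one copy containing $x$, and we have a petal over that copy. If it has no proper $\sigma$-cell, it is a petal over any copy. Within a copy, lower rank implies lower height. So (O1) justifies the demand states at $x$, and a star with full centre attached at $x$ justifies the type states. ∎

The next proof uses the breakpoint idea of Miyano and Hayashi [14] in both directions. Similar boundedness conditions occur in [2, 10].

**Lemma 13.** *Let $\mathfrak K$ be a well-founded ordered frame. For every $l$, the part of an unravelling of $\mathfrak K$ down to level $l$ can be completed to a tree in which descents have bounded length.*

*Proof.* Let $k$ exceed all values of the two functions $w$. A *downward barrier* below a node $x$ has $k$ levels and is built as follows. Tag $x$ with a greatest dead state, if it has one. At a node $z$ of colour $c$ and tag $q$, attach the star that well-foundedness provides for $(c,q)$ and $<$. Tag each child $y$ with a greatest state $q'$ such that $(q',y)$ has lower rank than $(q,z)$, if there is one. At untagged nodes attach any star with a full centre of the right colour. Since $w$ decreases along tags, no node $k$ levels below $x$ is tagged.

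If a descent leads from a pair at $x$ to a pair $(q',y)$ in the barrier, then $y$ is tagged and $q'$ is at most its tag. This follows by induction on the level: the descent visits the parent of $y$, and Lemma 12(1) applies to the remaining part. So no descent leads from $x$ to the bottom of the barrier. Reversing all orders gives an *upward barrier*, in which no descent leads from the bottom to $x$.

Below level $l$, alternate the two kinds of barrier. No descent can then move down or up by more than $l+3k$ levels. It therefore visits boundedly many nodes, and it does not repeat a pair. ∎

### 6.2 Certificates

**Definition 14.** A *rigid part* is a frame $\mathfrak K$, with a ranking for its own labelling, whose labels are pairwise non-bisimilar in $G(\mathfrak K)$.

A *flexible part* is a pair $\mathfrak K_1,\mathfrak K_2$ of connected ordered frames such that they have the same colours, each contains a proper cell, $\mathfrak K_1$ is well-founded, and no node of $G(\mathfrak K_1)$ is bisimilar to a node of $G(\mathfrak K_2)$.

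A *certificate* is a finite set of parts whose colours together form a conclusive set.

**Lemma 15.** *If a certificate exists, then a separator exists.*

*Proof.* For each part we build a finite disjoint union of trees that has an admissible labelling and a ranking, and that realises exactly the combinations of 1-types and dead sets occurring in the part. Take the disjoint union over all parts, with disjoint label sets. A petal starting at a label involves only the part containing that label, so the rankings combine. Lemma 8 then applies.

For a rigid part take one unravelling from each label, with the inherited labels. Its proper cells realise the same upward types as those of the frame, so the ranking remains valid. Equally labelled nodes have the same upward type. By (R), nodes with different labels are not $N$-bisimilar for some fixed $N$.

Now let $(\mathfrak K_1,\mathfrak K_2)$ be flexible. Apply Lemma 13 to $\mathfrak K_1$, with $l\geq1$ large enough for all colours to appear. Label each node of the resulting tree by its colour and the heights of its dead pairs. Only finitely many labelled stars occur as copies, and their disjoint union is a connected ordered frame $\mathfrak K_0$ with a proper cell and the same colours. Its labels record heights, all at most some $k_0$, and these decrease along every step inside one of its stars.

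Two strongly connected graphs that share one bisimilarity class share all of them. Hence one of $\mathfrak K_1,\mathfrak K_2$, call it $\mathfrak K_*$, shares no class with $\mathfrak K_0$. Choose $N_0$ such that no node of $G(\mathfrak K_0)$ is $N_0$-bisimilar to a node of $G(\mathfrak K_*)$. Expanding by either frame creates at least two children, and at most $\Delta$ for some $\Delta$. Take $f$ and $n$ from Lemma 10, with $r=N_0+2$ and $g=2k_0+4$.

For each colour, build a tree $\mathfrak T$ with a root of that colour, numbering children from $0$ so that nodes are words. Expand $x$ by $\mathfrak K_0$ if $f(x)=0$, and by $\mathfrak K_*$ otherwise. If the parent used the same frame, use the label with which $x$ was created. In all other cases use any label of the right colour. Under adjacency, $\mathfrak T$ is a branching graph.

Let $E$ be the set of nodes that are $N_0$-bisimilar to a node of $G(\mathfrak K_*)$. By (R), $E$ is an $r$-reading of $f$. Moving to an adjacent node takes two edges of the cell graph. So by Lemma 10, distinct nodes at distance at most 2 are not $(N_0+2n)$-bisimilar. Thus the identity labelling is admissible.

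It remains to bound descents. Call a step *quiet* if $f$ vanishes on the copy in which it is made. Quiet steps decrease the heights recorded in the $\mathfrak K_0$-labels, so at most $k_0$ of them occur in succession. Every step moves by tree distance at most 2. The ends of a step that is not quiet lie within distance 2 of a ball of $f^{-1}(1)$, and by the choice of $g$ this is the same ball throughout a descent. Hence a descent visits boundedly many nodes, and Lemma 12 provides the ranking. ∎

### 6.3 Small certificates

**Lemma 16.** *Let $\mathfrak A$ be a finite structure satisfying the existential and universal requirements of $\varphi$, with a ranking for the identity labelling that uses at most exponentially many states. Let $F_0$ be a small family of live sets, and let $\mathcal P$ partition the cells into a small number of classes. Then there is a small family $F\supseteq F_0$ such that the following hold in $\mathfrak A[F]$.*

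1. *The demands of proper live sets are met, and (O1) holds.*
2. *Every $u$ with $\{u\}\in F_0$ is full.*
3. *Every cell enumerating a member of $F$ has extensions in the same classes of $\mathcal P$ as it has in $\mathfrak A$.*

*Proof.* Close $F_0$ by adding the following supersets of each member $X$:

- one meeting each $\varphi$-demand of $X$;
- for each enumeration of $X$, one extension from each class containing one;
- if $X=\{u\}$, one obstacle for each dead pair at $u$ that is justified by (J4);
- if $X$ is proper, the extensions described next.

Take an enumeration $\bar a$ of $X$ and a state $q$ dead at $a_1$. Work in the context of $q$, and let $Z$ consist of the pairs of rank below $\rho(q,a_1)$. For each configuration over $\mathfrak A$ that has a $\sigma$-live top, has anchor $\bar a$ and violates (G3), add one extension of $\bar a$ witnessing the violation. The labels of such a configuration are determined by $\bar a$, so the number of these configurations is small.

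Each member contributes a small number of strictly larger sets, and sets have size at most $m$. Hence $F$ is small.

Only the claims about justification need proof. Fix a dead pair $(q,u)$ of $\mathfrak A[F]$, and let $Z$ consist of the pairs of lower rank. Consider configurations whose first entry is labelled $u$ or is unlabelled. We show by downward induction that any such configuration that is good over $\mathfrak A[F]$ is good over $\mathfrak A$. Conditions (G1) and (G2) transfer directly. If (G3) failed over $\mathfrak A$, the chosen witness would lie in $F$. It would then anchor a successor that is good over $\mathfrak A[F]$, and hence over $\mathfrak A$, which is impossible. By Lemma 9, (J1) is preserved, and so is (J4) for the retained obstacles. Cases (J2) and (J3) are unaffected. ∎

**Lemma 17.** *If a separator exists, then a small certificate exists.*

*Proof.* Take the model from Lemma 7. It has a small number of colours, so a small number of its connected components realise all of them. It suffices to turn a component $\mathfrak A$ into a small part with the same colours.

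Give each element the ranks of its bisimilarity class. This is a ranking for the identity labelling. Indeed, replacing labels by their classes turns a petal for the identity labelling into one for the original labelling. Also, an obstacle can be replaced by a bisimilar cell starting at any given element of the class.

*The first frame.* Let $F_0$ contain an element of each colour, and elements at which $\rho(q,\cdot)$ is least and greatest within each colour, for each dead state $q$. For each pair of colours, possibly equal, that occur on adjacent elements, add a live set containing two such elements. Apply Lemma 16 with the trivial partition and label the result by colours. This gives a small connected ordered frame $\mathfrak K_1$.

This frame is well-founded. For $<$, let $w(c,q)$ be the least rank of $q$ at an element of colour $c$ in $\mathfrak A$. For $>$, subtract the greatest such rank from a large constant. Let $h$ be the number of nodes of $G(\mathfrak K_1)$.

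*The second frame.* Partition the cells of $\mathfrak A$ by their tables. Repeatedly split one class in two, according to whether a cell has an edge of a given kind into a given class. Stop when no split is possible or there are more than $h$ classes. The final partition $\mathcal P$ has a small number of classes.

Label each element by its colour and its class. Let $F_0$ contain an element with each label, a live set for each pair of labels on adjacent elements, and the entry set of a cell from each class. Lemma 16 gives a small connected ordered frame $\mathfrak K_2$.

Each node of $G(\mathfrak K_2)$ belongs to a class of $\mathcal P$. Every edge leaving it comes from an edge of $\mathfrak A$ leaving some cell of that class. Conversely, by Lemma 16(3), there is a cell of that class all of whose edges are represented at the node, up to the class of their targets. Each property used for a split is constant on the classes of $\mathcal P$. So it holds at a node exactly when it holds on the class of that node in $\mathfrak A$. By induction on the splits, nodes in different classes are not bisimilar in $G(\mathfrak K_2)$.

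*The dichotomy.* Suppose that no further split was possible. Then $\mathcal P$ is bisimilarity, and the labels of $\mathfrak K_2$ are the bisimilarity classes of elements. By Lemma 16(3) and downward induction, the proper cells of $\mathfrak K_2$ have the same upward types as in $\mathfrak A$. Every class of cells is represented, so every obstacle has a bisimilar replacement. The original ranking therefore makes $\mathfrak K_2$ a rigid part.

Otherwise $G(\mathfrak K_2)$ has more than $h$ bisimilarity classes, while $G(\mathfrak K_1)$ has at most $h$. Both graphs are strongly connected, so they share no class. Here $\mathfrak A$ has more than one element, so both frames contain a proper cell. Thus $(\mathfrak K_1,\mathfrak K_2)$ is a flexible part.

Finally, only the order of the ranks and of the values of $w$ matters, so these numbers can be taken to be small. ∎

### 6.4 The complexity bounds

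The lower bound follows the pattern of [5], in which the added formula asserts a defect in a proposed solution. As in [6, 11], we store exponentially many bits in atoms over a few elements.

**Lemma 18.** *The existence of a separator is N2ExpTime-hard.*

*Proof.* We reduce from the following standard N2ExpTime-complete problem (see [3, Section 6.1] for the encoding of computations). The input is a set of tiles with horizontal and vertical constraints, a tile $t_0$, and $n\ge1$ in unary. The question is whether the torus of side $2^{2^n}$ has a tiling with $t_0$ at the origin.

Let $\sigma$ consist of a binary symbol $O$, a ternary symbol $T_t$ for each tile $t$, and symbols $X_1,X_2$ of arity $n+3$. Let $\varphi$ be $\exists u\exists v(O(u,v)\wedge u\ne v)$, together with tautologies mentioning all of $\sigma$. Reading $u$ as 0 and $v$ as 1, the atoms $X_i(u,v,z,\bar w)$ with $\bar w\in\{u,v\}^n$ give the $2^n$ bits of a number. We say that $(u,v)$ *places* $t$ at a position if some $z$ with $T_t(u,v,z)$ encodes that position by $X_1,X_2$.

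Let $\psi=\exists u\exists v(O(u,v)\wedge u\ne v\wedge\eta)$, where $\eta$ is the conjunction of the following $\{u,v\}$-formulas, which use new symbols.

*Indices.* We state that $I(u,v,\bar w)$ holds exactly for $\bar w\in\{u,v\}^n$. To do so, assert $I(u,v,u,\dots,u)$ and $\forall\bar w(I(u,v,\bar w)\to\bigwedge_i(w_i=u\vee w_i=v))$. For each index position, assert that $I$ with $u$ in that position implies $I$ with $v$ there, quantifying over the other positions. In the same way we state that, for every $z$ satisfying some $T_t(u,v,z)$, the atom $J(u,v,z,\bar w)$ holds exactly for $\bar w\in\{u,v\}^n$.

*Successors.* Symbols $Y_1,Y_2,Y_1^+,Y_2^+$ of arity $n+2$ store four numbers on $(u,v)$. We express $Y_i^+=Y_i+1$ modulo $2^{2^n}$ using a carry symbol $C_i$. The carry holds at the index $u^n$. At every index, $Y_i^+$ is the exclusive or of $Y_i$ and $C_i$. For each $j<n$ and $\bar w$ of length $j$, the carry holds at $\bar wvu^{n-j-1}$ iff $C_i$ and $Y_i$ both hold at $\bar wuv^{n-j-1}$. The quantifiers are guarded by $I$, and all atoms in each condition have the same variables.

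*Copies.* For each of the four symbols $Y$ we use a symbol $\hat Y$ of arity $n+3$ and assert
$$\forall\bar w\big(I(u,v,\bar w)\to(Y(u,v,\bar w)\to\forall z(J(u,v,z,\bar w)\to\hat Y(u,v,z,\bar w)))\big),$$
and the same with $Y$ and $\hat Y$ negated. The $\{u,v,z\}$-formula $\forall\bar w(J\to(X_i\leftrightarrow\hat Y))$, with all atoms on $(u,v,z,\bar w)$, now compares a coordinate of $z$ with $Y$. So "$t$ is placed at $(Y,Y')$" is a $\{u,v\}$-formula for any two of the four symbols.

*Defect.* We assert that one of the following holds:

- no tile is placed at $(Y_1,Y_2)$;
- horizontally incompatible tiles are placed at $(Y_1,Y_2)$ and $(Y_1^+,Y_2)$;
- vertically incompatible tiles are placed at $(Y_1,Y_2)$ and $(Y_1,Y_2^+)$;
- $Y_1=Y_2=0$ and $t_0$ is not placed there.

Both sentences are uniform and of polynomial size. If there is no tiling, then every placement has a defect. Hence every model of $\varphi$ expands to a model of $\psi$, and there is no separator.

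If there is a tiling, let $\theta$ say that every pair in $O$ places exactly the tiles of that tiling at their positions. A fixed position is described by literals whose variables are exactly $u,v,z$, so $\theta\in\mathcal{UGF}$. It is consistent with $\varphi$ and contradicts $\psi$. ∎

**Theorem 19.** *Deciding conservative extensions in $\mathcal{UGF}$ is coN2ExpTime-complete.*

*Proof.* Hardness is Lemma 18. To verify non-conservativity, guess a normal form as in Lemma 2 and compute $\Psi$. Then guess a small certificate, together with the functions $w$ and the chains witnessing conclusiveness. Justification can be checked in doubly exponential time by Lemma 9. Bisimilarity and connectedness take time polynomial in the size of the graphs, and the other conditions are checked directly. Lemmas 15 and 17 show that the procedure is correct. ∎

## 7 Complexity of conservative extensions in $\mathcal{UGF}_1$

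In the one-dimensional case no markers are needed, and stars of exponential size suffice. This allows a deterministic search.

**Theorem 20.** *Deciding conservative extensions in $\mathcal{UGF}_1$ is 2ExpTime-complete.*

*Proof.* Over unary and binary symbols, every sentence of $\mathcal{GF}^2$ belongs to $\mathcal{UGF}_1$, and every sentence of $\mathcal{UGF}_1$ can be rewritten with two variables. So hardness follows from the 2ExpTime-hardness of conservative extensions in $\mathcal{GF}^2$ over such vocabularies [10].

For the upper bound, the construction of Lemma 2 stays within $\mathcal{UGF}_1$. It introduces only unary symbols, and $\bar x$ is a single variable in every requirement. Thus proper live sets have no demands, and each instance of a universal requirement concerns a single table. We change two definitions accordingly: only one-element cells have extensions, and the base of a petal is its only proper $\tau$-live set. The upward type of a proper cell is now just its table and labels. Lemmas 3, 7, 12 and 13 hold with the same proofs, with $\mathcal{UGF}_1$ in place of $\mathcal{UGF}$.

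Lemma 8 now holds for the identity labelling without the assumption of admissibility, because in its proof each petal can be labelled separately. For (J1), take a $\tau$-cell at $b$ meeting the demand. If it is $\sigma$-live, match it with a cell at $u$ and copy the labels. For (J4), match the obstacle with a cell at $b$ and copy the labels. In both cases the induction hypothesis shows that the petal avoids the pairs of lower rank.

The algorithm tries all choices of chains $P_0\supsetneq\dots\supsetneq P_r$, one for each $\chi\in\Psi$. The number of choices is small, and each determines a set $Q$ of at most exponentially many states. Let $\mathcal S$ be the set of all stars, up to isomorphism and with ranks for states in $Q$ up to order, that

- have at most $|Q|+|\varphi|$ proper live sets;
- satisfy the universal requirements of $\varphi$ and (O1), and have a full centre;
- contain only colours satisfying (C1).

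The set $\mathcal S$ is small, and it can be computed by enumerating petals, which are now labelled tables.

For $\lhd\in\{<,>\}$, compute the least set $W_\lhd$ with the following closure property. It contains $(c,q)$ if $q$ is dead in $c$ and some star in $\mathcal S$ has a centre $u$ of colour $c$ such that $(c',q')\in W_\lhd$ whenever $u'\ne u$ has colour $c'$ and $\rho(q',u')\lhd\rho(q,u)$. Delete every star containing a colour $c$ that is not the colour of a centre in $\mathcal S$, or that has a dead state $q$ with $(c,q)\notin W_<\cap W_>$. Recompute and repeat until nothing changes. Report a separator if the remaining colours are conclusive for the chosen chains. All this takes doubly exponential time.

Suppose that a separator is reported. The disjoint union of the remaining stars, labelled by colours, is an ordered frame. It is well-founded, with $w$ given by the stages of the two least fixed points. Apply Lemma 13 from each colour. Lemma 12 and the modified Lemma 8 then give a separator.

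Conversely, suppose that a separator exists. Take the model and chains of Lemma 7, and transfer the ranks to elements as in Lemma 17. In the star of each element, keep only one live set for each demand and one obstacle for each dead type state that needs one. Deleting live sets creates no new petals, so these stars belong to $\mathcal S$. Every colour of the model is the colour of one of their centres. By induction on the least rank of $q$ in colour $c$, these stars alone put every $(c,q)$ of the model into $W_<$. Downward induction on the greatest rank does the same for $W_>$. Hence none of them is ever deleted. Apart from (C1), which holds throughout $\mathcal S$, conclusiveness is preserved by adding colours. So a separator is reported. ∎

## 8 Conclusions

Uniformity alone makes conservative extensions decidable for guarded sentences over relational vocabularies. The problem is coN2ExpTime-complete for $\mathcal{UGF}$ and 2ExpTime-complete for $\mathcal{UGF}_1$, although the two logics have the same complexity of satisfiability. We leave two problems open.

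The first is whether one-dimensionality alone also gives decidability. Without uniformity, a new guard can arrange old facts in arbitrary patterns. A petal then need not lie over a single copy of a star, as the proof of Lemma 12 requires.

The second concerns $\Sigma$-entailment, in which separators are restricted to a vocabulary $\Sigma$ that may omit symbols of $\varphi$. This problem is decidable for $\mathcal{GF}^2$ [10]. Our proof for $\mathcal{UGF}$ does not cover it, because the markers are read along all edges of the tree, and some of these edges would become invisible.

## References

1. H. Andréka, J. van Benthem, I. Németi. Modal languages and bounded fragments of predicate logic. *J. Philosophical Logic* 27, 1998.
2. M. Bojańczyk. Two-way alternating automata and finite models. ICALP 2002.
3. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
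4. S. Ghilardi, C. Lutz, F. Wolter. Did I damage my ontology? A case for conservative extensions in description logic. KR 2006.
5. S. Ghilardi, C. Lutz, F. Wolter, M. Zakharyaschev. Conservative extensions in modal logic. AiML 2006.
6. E. Grädel. On the restraining power of guards. *J. Symbolic Logic* 64, 1999.
7. L. Hella, A. Kuusisto. One-dimensional fragment of first-order logic. AiML 2014. arXiv:1404.4004.
8. R. Jaakkola. Uniform guarded fragments. FoSSaCS 2022. arXiv:2110.03821.
9. J. C. Jung, C. Lutz, J. Marcinkowski. Conservative extensions for existential rules. KR 2022. arXiv:2202.05689.
10. J. C. Jung, C. Lutz, M. Martel, T. Schneider, F. Wolter. Conservative extensions in guarded and two-variable fragments. ICALP 2017. arXiv:1705.10115.
11. E. Kieroński. One-dimensional guarded fragments. MFCS 2019. arXiv:1904.04572.
12. W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems* 2, 1982.
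13. C. Lutz, D. Walther, F. Wolter. Conservative extensions in expressive description logics. IJCAI 2007.
14. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science* 32, 1984.
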